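# AN INEQUALITY, NOT A HYPOTHESIS: A SHORT PROOF THAT A COUNT BUILDS THE CACHE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why can a long run of easy examples not replace a few hundred hard ones? *A Count, Not a Fraction* (Anonymous, 2026) answers with a theorem about two routes that share one softmax: the number of forcing examples needed to build the weaker route lies in a range independent of the dataset size. This note proves the whole theorem from one application of the chain rule, with no auxiliary lemma. The original argument for independence of the dataset size needs a nearly conserved quantity, a hypothesis on its drift that is checked by simulation, an implicit function and an improper integral. Here that independence follows from the inequality of arithmetic and geometric means. The resulting bound is in closed form and holds for every order of the examples, without the hypothesis. The original constants are recovered as well, and one clause is corrected for unbalanced initial weights.

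## 1 INTRODUCTION

The number of documents needed to plant a backdoor changes little as a pretraining corpus grows (Souly et al., 2025). Anonymous (2026), called *the source* below, finds a similar law in a small transformer that can answer a query through a visible *copy* or an internal *cache*. Most training examples are *clean*, and both routes give the right answer. *Blocked* examples remove the copy, and *corrupted* ones make it wrong. The source's main theorem (its Theorem 4.3, stated in full as Theorem B.9) explains the law in a five-parameter model.

Most of that theorem consists of identities and thresholds. Its one substantial estimate concerns the *clean supply*, the total that clean examples add to the cache's log-gain. Why should this total stay bounded when the number of clean examples does not? The source follows the attention share and the copy's gain separately, and ties them together with a quantity assumed to drift little. It is easier to follow a single product, the copy's share times its write strength.

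**Contributions.**

1. **One computation for every kind of example.** All identities in the theorem are read from Equation (2), which covers balanced and unbalanced caches alike (Appendix B.1).
2. **One inequality for the count.** The clean supply is at most $Ke^{\gamma/8}$, where $\gamma$ is the cache's current gain and $K$ is an explicit constant fixed at initialization (Section 4).
3. **The full statement, and a bracket with no hypothesis.** Theorem B.1 contains the source's theorem with its constants and adds a bracket valid for every schedule. Appendices B.1–B.3 hold the complete proof, which uses no outside result.

## 2 RELATED WORK

**The earlier proof.** The source's Appendices B.4–B.6 give the only earlier proof I know. The model, the statement and the quantities $I,H,J,S,\bar S$ are the source's. I also keep two of its steps: splitting the cache's growth into a clean and a blocked part, and the substitution that produces the constant $\bar S(\delta)$. The potential in Section 4 and the unconditional bracket are, to my knowledge, new.

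**Products of weights.** Conservation of $w^2-r^2$ under gradient flow on a product $wr$ is classical (Saxe et al., 2014; Du et al., 2018). It is also well known that quadratic parametrizations turn gradient flow into multiplicative updates, which is the origin of arsinh coordinates (Amid & Warmuth, 2020; Woodworth et al., 2020). The coordinate $\log(w+r)$ used below is an instance of that idea.

**Competing routes.** A route that learns first can starve the others (Pezeshki et al., 2021; Saxe et al., 2022). Closest in method, Varre et al. (2026) study jointly trained softmax scores and values. They use a Lyapunov potential to show that the order of the scores is preserved, and they prove that the scores become one-hot under logistic loss. Their values are not factored, and their loss does not change along training.

**Counts and fractions.** Clarke et al. (2026) give a ridge-regression model in which a minimum number of poisoned examples is needed whatever the amount of clean data. Chen (2026) gives a product model with weight decay whose threshold is instead a weight in the loss. Neither model has a learned share.

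## 3 THE MODEL: ROUTES, STREAMS AND READOUTS

ASSUMPTION 3.1 (*The source's two-route model*). The parameters are $a,b,w,r>0$ and $\theta\in\mathbb R$, with $a_0=b_0$. The copy has gain $\alpha=ab$ and the cache has gain $\gamma=wr$. The cache's share is $\pi=\omega/(1+\omega)$, where $\omega=e^\theta$. There are $V\ge2$ verbs, the target is $A$, and $B\ne A$ is a wrong verb. Up to a common constant, the vector of logits is

$$
z=\begin{cases}
\pi\gamma\,e_A+(1-\pi)\alpha\,e_A&\text{on a clean example},\\
\gamma\,e_A&\text{on a blocked example},\\
\pi\gamma\,e_A+(1-\pi)\alpha\,e_B&\text{on a corrupted example}.
\end{cases}\tag{1}
$$

The loss is $L=-\log p_A$, with $p=\operatorname{softmax}(z)$. A *stream* has $N$ examples, of which $E$ are blocked and $C$ are corrupted, counted with repetition. Each example drives the gradient flow of $\eta L$ for one unit of time.

This flow is the setting in which the source proves its theorem "to first order in $\eta$". A time derivative below is exactly the first-order change under one gradient step of size $\eta$. Subscripts $0$ and $N$ mark the start and the end of the stream.

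DEFINITION 3.2 (*Coordinates and readouts*). The log-gains are $X=\log\frac{w+r}2$ and $Y=\frac12\log\alpha$. The balance, the share budget and the conflict score are

$$
I=X-\int\omega\,dY,\qquad H=e^{-\theta}-\theta-\frac\alpha2,\qquad J=\theta+\log\frac\gamma\alpha .
$$

The clean supply $S(t)$ is the increase of $X$ during clean examples up to time $t$, and $S=S(N)$. The residual $1-p_A$ on a blocked example is $s(\gamma)=(V-1)/(V-1+e^\gamma)$.

For a probability level $\rho\in(1/V,1)$, put $\gamma^\star=\log\frac{\rho(V-1)}{1-\rho}$, $s_0=s(0)$ and $s^\star=s(\gamma^\star)$. A stream *forms* the cache if $\gamma_N\ge\gamma^\star$. Given a schedule for placing blocked examples, $k^\star$ is the least $E$ whose stream forms it. The cache *wins a conflict* if $z_A>z_B$ on a corrupted input.

When $w_0=r_0$, $X=\frac12\log\gamma$. Otherwise $X$ differs from the source's arsinh coordinate by a constant (Appendix A), which affects no statement.

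## 4 WHY THE CLEAN SUPPLY RUNS OUT, AND HOW MANY EXAMPLES BUILD THE CACHE

An example acts on the parameters only through two numbers, a push $u$ on the cache's logit and a push $v$ on the copy's. The chain rule gives

$$
\dot X=\pi u,\qquad \dot Y=(1-\pi)v,\qquad \dot\theta=\pi(1-\pi)(\gamma u-\alpha v).\tag{2}
$$

Here $u=\eta(1-p_A)$. A clean example has $v=u$, and a corrupted one has $v=-\eta p_B$. On a blocked example, read $\pi=1$ and $v=0$.

*The idea:* follow $c=(1-\pi)a$, and measure time by the cache's own progress $X$. On clean examples,

$$
\frac{d\log c}{dX}=\frac1\omega+\omega c^2-\pi(1-\pi)\gamma\ \ge\ 2c-\frac\gamma4 .
$$

Without the last term this says $dc/dX\ge2c^2$. Then $c$ would be infinite by the time $X$ had advanced $1/(2c_0)$, so $X$ cannot advance that far. The last term is absorbed by the cache's own growth, since $d\gamma/dX\ge2\gamma$. The potential $\Psi=e^{-\gamma/8}/c$ combines these two observations.

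THEOREM 4.1 (*The count law for every schedule; informal*). *Under Assumption 3.1: (i) the balance moves only on blocked and corrupted examples; (ii) in a stream without corrupted examples, the clean supply before formation is bounded, and $k^\star$ lies in a range that depends on neither $N$ nor the schedule; (iii) conflicts are decided by a separate threshold, $J>0$. Corrupted examples raise $J$, and for a balanced cache clean examples favour a route that leads in both gain and share. Theorem B.1 is the full statement.*

**Numbers.** The source's constants are $\eta=0.01$, $V=32$, $a_0=0.3$, $w_0=r_0=0.003$, $\theta_0=0$ and $\gamma^\star=1$. With them, Theorem B.1 gives

$$210\le k^\star\le632$$

for every schedule and every $N\ge632$. The source's conditional lower bound, also proved below, is better when $H$ barely drifts: it is then about 410. The source reports that bound to be vacuous when the blocked examples come first. Its simulated doses, 411 to 432 over six schedules, lie inside the bracket above.

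## 5 DISCUSSION AND CONCLUSION

The count law needs neither a formula for the share nor its rate of decay. A small share favours the copy directly, through the term $1/\omega$. A large share is pushed down by the copy, through the term $\omega c^2$. The product of the two terms is $c^2$, so the share drops out of the estimate. Table 1 lists what this saves.

*Table 1. The two proofs.*

| step | source | this note |
|---|---|---|
| identities | a nine-entry table and two further results, each checked for three kinds of example | substitution in (2) |
| unbalanced cache | a second, arsinh coordinate | the same coordinate |
| supply bounded in $N$ | share budget, implicit inverse, improper integral | $1/\omega+\omega c^2\ge2c$ |
| input from simulation | the drift $\delta$ of $H$ | none |
| schedules covered | those on which $H$ falls by at most $\delta$ | all |

**Limitations.** Like the source's theorem, this one concerns the first-order dynamics of the model. It does not cover accumulated finite-step error, AdamW or the trained transformer, and the switch dose remains implicit. The constant $\bar S(\delta)$ is defined through $H$, and its short derivation here is the source's. It is included to keep the theorem at full strength, and the count law no longer depends on it.

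## AI USE STATEMENT

This note, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

No experiment was run. Simulated values are quoted from the source and enter no proof. The bracket in Section 4 is (3) with $D=\log(1000/3)$, $K=10/3$, $s_0=31/32$ and $s^\star=31/(31+e)$.

## A NOTATION

*Table 2. Symbols added to those of Section 3.*

| symbol | meaning |
|---|---|
| $\chi=w/r+r/w$ | at least $2$, and equal to $2$ for a balanced cache |
| $d=w_0^2-r_0^2$ | the cache's imbalance |
| $X^\star$ and $D=X^\star-X_0$ | the value of $X$ at $\gamma=\gamma^\star$, and the distance to it |
| $c=a/(1+\omega)$ | the copy's share times its write strength |
| $K=1/(2c_0)$ | the constant in the closed-form supply bound |
| $\phi$ | the inverse of the decreasing bijection $\omega\mapsto1/\omega-\log\omega$ from $(0,\infty)$ to $\mathbb R$ |

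For $d\neq0$ the source uses the coordinate $\frac12\operatorname{arsinh}(2\gamma/|d|)$. By the formula for $\gamma$ in B.1, this equals $X-\frac12\log(|d|/4)$. So $D$ is the same number in both papers.

## B PROOFS

### B.1 The chain rule

Let $u$ and $v$ be $-\eta$ times the derivatives of $L$ with respect to the cache's and the copy's terms in (1). Since $\nabla_zL=p-e_A$, they have the values listed after (2). With the same convention on blocked examples,

$$
\dot w=\pi u\,r,\quad \dot r=\pi u\,w,\quad \dot a=(1-\pi)v\,b,\quad \dot b=(1-\pi)v\,a,\quad \dot\theta=\pi(1-\pi)(\gamma u-\alpha v).
$$

As $0<u\le\eta$ and $|v|\le\eta$, the flow exists throughout the stream, $a=b$ persists, and all four factors stay positive. Adding the first two equations gives $\dot X=\pi u$, and $Y=\log a$ gives $\dot Y=(1-\pi)v$. This is (2).

The first two equations also give $\dot\gamma=\chi\gamma\dot X$ and $w^2-r^2=d$ at all times. Hence $\gamma=e^{2X}-d^2e^{-2X}/16$ is a strictly increasing function of $X$, and $X^\star$ is well defined.

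### B.2 The theorem in full

THEOREM B.1 (*Theorem 4.1 in full; contains the source's Theorem B.9*). *Under Assumption 3.1:*

**(i) Balance.** *On clean, blocked and corrupted examples, $\dot I$ equals $0$, $\eta s(\gamma)$ and $\eta\pi\kappa$ respectively, where $\kappa=1-p_A+p_B\in(0,2)$. On blocked examples $\dot H=0$, and on the others $\dot H=-\eta(1-\pi)(1-p_A)\gamma$.*

**(ii) Two readouts.** *A blocked item has $p_A\ge\rho$ iff $X\ge X^\star$, and the cache wins a conflict iff $J>0$. A corrupted example raises $\theta$, $\gamma$ and $J$ and lowers $\alpha$. A blocked example has $\dot J=\chi\eta s(\gamma)$. A clean example has*

$$
\dot J=\eta(1-p_A)\big[\pi(1-\pi)(\gamma-\alpha)+(2+\chi)\pi-2\big].
$$

*This is negative if $\alpha>\gamma$ and $\pi<\frac2{2+\chi}$, positive if both inequalities are reversed, and can have either sign in the mixed cases. If $w_0=r_0$, then $\chi=2$ and the dividing share is $\frac12$.*

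**(iii) Formation dose.** *Let $C=0$ and $\gamma_0<\gamma^\star$. The following hold for every $N$ and every schedule.*

*(a) At all times $S(t)\le Ke^{\gamma(t)/8}$.*

*(b) If $H$ falls by at most $\delta$ over the stream, then*

$$
S\le\bar S(\delta):=\int_{\alpha_0}^\infty\phi\Big(H_0-\delta+\frac\alpha2\Big)\frac{d\alpha}{2\alpha}<\infty .
$$

*(c) If $\gamma_N\ge\gamma^\star$, then $E\ge(D-S)/(\eta s_0)$. If $\gamma_N\le\gamma^\star$, then $E\le(D-S)/(\eta s^\star)$, strictly so if $\gamma_N<\gamma^\star$.*

*(d) Formation requires $E\ge(D-Ke^{\gamma^\star/8})/(\eta s_0)$ and is guaranteed by $E\ge D/(\eta s^\star)$. Thus, whenever the stream has room for that many blocked examples,*

$$
\frac{D-Ke^{\gamma^\star/8}}{\eta s_0}\ \le\ k^\star\ \le\ \Big\lceil\frac D{\eta s^\star}\Big\rceil .\tag{3}
$$

*Under the hypothesis of (b), $\bar S(\delta)$ may replace $Ke^{\gamma^\star/8}$.*

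**(iv) Switch dose.** *As $C$ increases, the cache first wins conflicts at the least $C$ for which $J_N>0$.*

Part (d) with $\bar S(\delta)$ is the source's bracket (4), with the rounding to an integer made explicit. Part (c) is its tightened bracket in terms of the stream's own supply.

### B.3 Proof of Theorem B.1

*Proof of (i).* On a blocked example $Y$ and $\theta$ are fixed, so $\dot I=u=\eta s(\gamma)$ and $\dot H=0$. On the others, (2) gives

$$
\dot I=\dot X-\omega\dot Y=\pi(u-v),\qquad \dot H=-\dot\theta/\pi-\alpha\dot Y=-(1-\pi)\gamma u .\qquad\blacksquare
$$

*Proof of (ii) and (iv).* On a blocked item, $p_A=1-s(\gamma)$ increases with $X$ and equals $\rho$ at $X^\star$. On a conflict, $z_A-z_B=(1-\pi)\alpha(e^J-1)$. This gives both thresholds and (iv).

The rates come from substituting (2) in $\dot J=\dot\theta+\chi\dot X-2\dot Y$. On a corrupted example $u>0>v$, so all three terms are positive. In the clean formula, the terms $\pi(1-\pi)(\gamma-\alpha)$ and $(2+\chi)\pi-2$ have the same sign in the two stated cases. In the mixed cases they have opposite signs, and either can dominate, since $|\gamma-\alpha|$ can be small or large at fixed $\pi$ and $\chi$. ∎

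*Proof of (iii).* With $C=0$, none of $X$, $\gamma$, $\alpha$ and $S(t)$ ever decreases.

(a) On a clean example $v=u$ and $c=(1-\pi)a$. By (2), the inequality of arithmetic and geometric means, and $\pi(1-\pi)\le\frac14$,

$$
\frac{\dot c}c=\dot Y-\pi\dot\theta=\Big(\frac1\omega+\omega c^2-\pi(1-\pi)\gamma\Big)\dot X\ \ge\ \Big(2c-\frac\gamma4\Big)\dot X\ \ge\ 2c\dot X-\frac{\dot\gamma}8 .
$$

The last step uses $\dot\gamma\ge2\gamma\dot X$. So $\Psi=e^{-\gamma/8}/c$ satisfies $\dot\Psi\le-2e^{-\gamma/8}\dot S$. This also holds on a blocked example, where $c$ and $S$ are fixed and $\gamma$ rises. Since $\Psi>0$, integration gives $2e^{-\gamma(t)/8}S(t)\le\Psi_0\le1/c_0$.

(b) By definition $\omega=\phi(H+\alpha/2)$. Only clean examples move $\alpha$, and on them $dX=\omega\,dY$. Since $\phi$ is positive and decreasing,

$$
S=\int_{\alpha_0}^{\alpha_N}\phi\Big(H+\frac\alpha2\Big)\frac{d\alpha}{2\alpha}\le\bar S(\delta).
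$$

The bound is finite because $1/\omega-\log\omega<2/\omega$, so that $\phi(h)<2/h$ for $h>0$.

(c) Split the growth of $X$ by kind of example:

$$
X(t)-X_0=S(t)+\eta\int_{\text{blocked part of }[0,t]}s(\gamma(t'))\,dt'.\tag{4}
$$

Take $t=N$, so that the blocked part has length $E$. If $\gamma_N\ge\gamma^\star$, the left side is at least $D$ and the integrand is at most $s_0$. If $\gamma_N\le\gamma^\star$, the left side is at most $D$, strictly so if $\gamma_N<\gamma^\star$, and the integrand is at least $s^\star$.

(d) Sufficiency follows from (c) and $S\ge0$. If the cache forms, let $t$ be the first time at which $\gamma=\gamma^\star$. Then (4) gives $D\le S(t)+\eta s_0E$, and $S(t)$ is bounded by (a), or by (b) under its hypothesis. ∎

### B.4 Two remarks on the source's statement

Neither remark is used in the proof.

*Remark B.2 (The factor $\chi$ is needed).* The source allows an unbalanced cache but states (ii) with $2$ in place of $\chi$. Those rates are right only when $w=r$, and the sign rule can fail otherwise. At $\pi=\frac14$, $\alpha=1$, $w=1$ and $r=\frac1{10}$, the copy leads in both gain and share. Yet the square bracket in (ii) equals $-0.16875+1.025>0$, so a clean example raises $J$. The source's default simulation has $w_0=r_0$ and is unaffected.

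*Remark B.3 (No single $\delta$ serves every $N$).* Fix $E$ and $\delta$, let $C=0$, and suppose that $H$ falls by at most $\delta$. Since $\dot H=-\gamma\dot Y$ on such a stream, $Y-Y_0\le\delta/\gamma_0$. By (b) and (4), $X-X_0\le\bar S(\delta)+\eta s_0E$. Both gains therefore stay below a constant $G$ that does not depend on $N$. By (2), each clean example then raises the bounded quantity $X+Y$ by at least $\eta s(G)$, so $N$ is bounded. The hypothesis on $H$ thus fails on all sufficiently long streams, although it may hold at every size simulated. Bracket (3) has no such restriction.
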